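\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\T}{\intercal}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\spann}{span}

\title[Random sampling below the logarithmic threshold]{Random sampling of bandlimited graph signals below the logarithmic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the probability that $m$ nodes drawn independently from a graph embed all $k$-bandlimited signals with distortion $\delta$. Puy, Tremblay, Gribonval and Vandergheynst showed that it is at least $1-2kq$, where $q=\exp(-\delta^2m/(3\nu^2))$ and $\nu$ is the graph weighted coherence. This bound is void until $m$ is of order $\nu^2\delta^{-2}\log k$. We prove that the probability is at least $\ee^{-kq}\geq(1-q)^k$ as soon as $m\geq C\nu^2\delta^{-2}$, with $C$ an absolute constant. We also estimate it from both sides, for every graph and every sampling distribution. Up to a constant factor and a shift of $\delta$ by $O(\nu/\sqrt m)$, minus its logarithm is the expected number of outlying eigenvalues of the Gram matrix. Finally, we deduce that an independent sample of linear size can be turned into a stable embedding by changing a very small fraction of its nodes.
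\end{abstract}

\maketitle

\section{Introduction}

Data attached to the nodes of a network often vary slowly along its edges. A standard model for such data is the space of $k$-bandlimited signals, spanned by the first $k$ eigenvectors of the graph Laplacian. To acquire these signals cheaply, one looks for a few nodes whose values determine all of them in a stable way.

Puy \emph{et al.}~\cite{puy} proposed to draw $m$ nodes independently from a distribution $p$. Their main theorem states that the reweighted samples satisfy a restricted isometry property (RIP) with constant $\delta$, with probability at least
\begin{equation}\label{eq:old}
1-2k\exp\left(-\frac{\delta^2m}{3\nu^2}\right).
\end{equation}
Here $\nu$ is the graph weighted coherence, and $\nu^2=k$ for the best choice of $p$. The estimate comes from the matrix Chernoff inequality~\cite{tropp}, which plays the same role in weighted least squares~\cite{cohen}. It gives no information when $m\leq3\nu^2\delta^{-2}\log(2k)$.

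Good samples do exist below this threshold. If the weights may be chosen freely, $O(k/\delta^2)$ nodes suffice~\cite{bss}. With prescribed weights, samples of linear size are provided by the solution of the Kadison--Singer problem~\cite{mss,kls,limonova}, which has recently been made algorithmic~\cite{ej,kathuria,song}. These theorems leave open how frequent good samples are. Their frequency governs the schemes that redraw a sample, or condition it, until it is stable~\cite{haberstich,dolbeault}.

\subsection{Main contributions}

We estimate the probability of the RIP in the whole range $m\geq400\,\nu^2/\delta^2$, with the sampling procedure and the weights of~\cite{puy} left unchanged.

First, we identify the quantity that controls it. Let $N(\delta)$ be the expected number of eigenvalues of the Gram matrix outside $[1-\delta,1+\delta]$. The bound \eqref{eq:old} can be obtained by estimating $1-N(\delta)$. We show that, with $\sigma=\nu/\sqrt m$,
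\[
\exp\big(-23\,N(\delta-20\sigma)\big)\;\leq\;\Prob(\text{RIP with constant }\delta)\;\leq\;\exp\big(-N(\delta+3\sigma)\big).
\]
Both inequalities hold for each graph and each $p$, and no logarithm of $k$ appears in them.

Second, we improve \eqref{eq:old} to
\begin{equation}\label{eq:new}
\exp\left(-k\exp\left(-\frac{\delta^2m}{3\nu^2}\right)\right)
\end{equation}
whenever $\delta^2m/\nu^2$ exceeds an absolute constant. This one formula contains both \eqref{eq:old} and the existence of good samples of size $O(\nu^2/\delta^2)$. We also find the exact inner exponent for the worst graph.

Third, we draw two consequences for samples of linear size. With high probability they can be repaired by changing very few nodes, and conditioning them on the RIP leaves their nodes almost independent.

The closest earlier results are the small-ball inequalities of Akbas and Sra for Gaussian and Boolean matrix series~\cite{as1,as2}. Ercan~\cite{ercan} also constructs laws supported on good discretisations, with exact marginals and a controlled information cost. As far as we know, the exponents in estimates of this type are at best the trace of the variance divided by $\delta^2$, which here is of order $k\nu^2/(\delta^2m)$. This decays like the inverse of the oversampling ratio $\delta^2m/\nu^2$, and it does not recover \eqref{eq:old}. The exponent in \eqref{eq:new} decays exponentially in that ratio, and our general bound is matched from above on every graph. One estimate of the second-moment type (Lemma~\ref{lem:smallball}) is an ingredient of our proof.

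\subsection{Notations and definitions}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $\preceq$ for the semi-definite order, $e_i$ for the canonical basis vectors, and $x_+:=\max(x,0)$. Functions act on symmetric matrices through their eigenvalues. For $x\geq-1$, we set
\[
h(x):=(1+x)\log(1+x)-x=x^2\int_0^1\frac{1-t}{1+tx}\,dt.
\]
The integral shows that $0.386\,x^2\leq h(x)\leq x^2/2$ on $[0,1]$, and that $h(x)\geq x^2/2$ on $[-1,0]$.

The graph is undirected and weighted, and has $n$ nodes. Its Laplacian has eigenvalues $\lambda_1\leq\dots\leq\lambda_n$, with $\lambda_k<\lambda_{k+1}$. The columns of $U_k\in\R^{n\times k}$ are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$, and the $k$-bandlimited signals are the elements of $\spann(U_k)$. Our proofs use only $U_k^\T U_k=I$, so they apply to the row sampling of any matrix with orthonormal columns.

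\subsection{Outline}

Section~\ref{sec:rip} recalls the sampling procedure, states the bounds and examines their sharpness. Section~\ref{sec:linear} applies them to samples of linear size. Section~\ref{sec:conclusion} lists some open questions. The proofs are in the appendices.

\section{The probability of a stable embedding}\label{sec:rip}

We first recall the setting and the theorem of~\cite{puy}. We then introduce the outlier count and state our results.

\subsection{The sampling procedure}

Let $p$ be a probability distribution on $\{1,\dots,n\}$ with positive entries, and let $P:=\mathrm{diag}(p)$. The sample $\Omega=(\omega_1,\dots,\omega_m)$ consists of $m$ independent draws from $p$. The sampling matrix is given by $Mx=(x_{\omega_1},\dots,x_{\omega_m})$. We say that $\Omega$ satisfies the RIP with constant $\delta$ if
\begin{equation}\label{eq:rip}
(1-\delta)\norm{x}^2\leq\frac1m\norm{MP^{-1/2}x}^2\leq(1+\delta)\norm{x}^2\quad\text{for all }x\in\spann(U_k),
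\end{equation}
and we denote the probability of this event by $\Pi(\delta)$. The graph weighted coherence and the associated scale of fluctuation are
\[
\nu:=\max_{1\leq i\leq n}p_i^{-1/2}\norm{U_k^\T e_i},\qquad\sigma:=\frac{\nu}{\sqrt m}.
\]
One always has $\nu^2\geq k$, with equality for the distribution $p^*_i=\norm{U_k^\T e_i}^2/k$.

\begin{theorem}[{\cite[Theorem 2.2]{puy}}]\label{th:old}
For $\delta,\epsilon\in(0,1)$, one has $\Pi(\delta)\geq1-\epsilon$ whenever $m\geq3\nu^2\delta^{-2}\log(2k/\epsilon)$.
\end{theorem}

Define $v_i:=U_k^\T e_i/\sqrt{mp_i}$ and $A_i:=v_iv_i^\T$. Then
\begin{equation}\label{eq:iso}
\norm{v_i}^2\leq\sigma^2,\qquad\sum_{i=1}^np_iA_i=\frac Im,\qquad\frac km\leq\sigma^2.
\end{equation}
The Gram matrix of the sample is $S:=\sum_{j=1}^mA_{\omega_j}$, and \eqref{eq:rip} is equivalent to $\norm{S-I}\leq\delta$.

\subsection{The probability is governed by the number of outliers}

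Consider a graph made of $k$ equal communities, on which the bandlimited signals are constant. Each eigenvalue of $S$ is then proportional to the number of samples in one community. These numbers are almost independent. If each of them is out of range with probability $q$, one expects the RIP to hold with probability about $(1-q)^k\approx\ee^{-kq}$, even when $kq$ is large. On a general graph the eigenvectors of $S$ are random, and there is no visible independence. The analogue of $kq$ still makes sense.

\begin{definition}[Outlier count]
Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $S$. The outlier count at level $\delta\geq0$ is
\[
N(\delta):=\E\,\#\{a:\ |\mu_a-1|>\delta\}.
\]
\end{definition}

Our main theorem says that the prediction of the community example is correct on every graph.

\begin{theorem}[Probability of the RIP]\label{th:main}
For any graph, any sampling distribution and any $\delta\in(0,1]$,
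\[
\exp\big(-23\,N(\delta-20\sigma)\big)\;\leq\;\Pi(\delta)\;\leq\;\exp\big(-N(\delta+3\sigma)\big),
\]
provided that $m\geq400\,\nu^2/\delta^2$. Under the same condition,
\begin{equation}\label{eq:explicit}
\Pi(\delta)\;\geq\;\exp\left(-k\exp\left(-\frac m{\nu^2}\,h(\delta-20\sigma)\right)\right).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rip}.
\end{proof}

Three comments are in order.
\begin{itemize}
\item The condition on $m$ is equivalent to $\delta\geq20\sigma$, and it involves no logarithm. The numerical constants have not been optimised.
\item The function $N$ depends only on the mean spectral distribution of $S$. A first moment thus determines the order of $\log\Pi$, up to the shifts in $\delta$, even when $\Pi$ is exponentially small in $k$.
\item The two bounds play the roles of the Lov\'asz local lemma and of Janson's inequality in the Poisson paradigm~\cite{alon}. No dependency graph is available here, and the rank-one structure of the $A_i$ takes its place.
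\end{itemize}

The shift in \eqref{eq:explicit} can be absorbed. If $m\geq10^5\nu^2/\delta^2$, then $\delta-20\sigma\geq0.93\,\delta$, and $h(0.93\,\delta)\geq0.386\cdot0.93^2\,\delta^2\geq\delta^2/3$. We obtain the following strengthening of Theorem~\ref{th:old}.

\begin{corollary}\label{cor:product}
Let $\delta\in(0,1]$ and $q:=\exp(-\delta^2m/(3\nu^2))$. If $m\geq10^5\nu^2/\delta^2$, then
\[
\Pi(\delta)\;\geq\;\ee^{-kq}\;\geq\;(1-q)^k.
\]
Hence, for any $H>0$, the RIP holds with probability at least $\ee^{-H}$ provided that
\[
m\geq\frac{\nu^2}{\delta^2}\,\max\left\{10^5,\;3\log\frac kH\right\}.
\]
\end{corollary}

Taking $H=\epsilon$ gives back the logarithmic condition of Theorem~\ref{th:old}. Taking $H=\gamma k$, with $\gamma\leq1/2$, shows that $O(\nu^2\delta^{-2}\log(1/\gamma))$ nodes succeed with probability $\ee^{-\gamma k}$. A second-moment exponent would require of the order of $\nu^2\delta^{-2}/\gamma$ nodes for the same conclusion.

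The lower bounds are proved by revealing the sample gradually. We postpone every random choice that could push an eigenvalue through one of two barriers. The key estimate is that the total variance of the postponed choices is controlled by the outliers of the \emph{unconstrained} matrix $S$. The postponed choices are then made all at once, and they are harmless with a probability that depends only on this variance.

The idea of setting dangerous variables aside comes from Beck's work on the local lemma~\cite{beck}. Moving barriers are due to Batson, Spielman and Srivastava~\cite{bss}, and were applied to independent samples in~\cite{sv}. The last step relies on the interlacing family of Kyng, Luh and Song~\cite{kls}. The upper bound uses Marton's coupling~\cite{marton}.

\subsection{Community graphs are a worst case}

Split the nodes into $k$ communities of equal size $n/k\geq2$. Join two nodes with weight $1$ if they belong to the same community, and with weight $1/2$ otherwise. The combinatorial Laplacian has eigenvalues $0$ and $n/2$ on the signals that are constant on each community, and $n/2+n/(2k)$ on their orthogonal complement. These piecewise constant signals therefore form $\spann(U_k)$, the distribution $p^*$ is uniform, and $\nu^2=k$.

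\begin{proposition}\label{prop:sharp}
Fix $\delta\in(0,1)$, and let $k\to\infty$ and $m/k\to\infty$. For the above graph, sampled with $p^*$,
\[
\Pi(\delta)=\exp\left(-k\,\ee^{-(1+o(1))\,h(\delta)\,m/k}\right).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rip}.
\end{proof}

By \eqref{eq:explicit}, every graph sampled with $p^*$ does at least as well. The double exponential form of \eqref{eq:explicit} and the function $h$ are thus optimal. The proposition also confirms the familiar fact that independent sampling needs of the order of $k\log k$ nodes, in the worst case, to succeed with constant probability. The room for improvement in \eqref{eq:old} was below that threshold.

\section{Signal recovery from samples of linear size}\label{sec:linear}

Below the logarithmic threshold, good samples may be rare. Corollary~\ref{cor:product} shows that they are still frequent enough to lie close to a typical sample.

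\begin{theorem}\label{th:repair}
Let $\delta,\epsilon\in(0,1)$, $m\geq10^5\nu^2/\delta^2$ and $q:=\exp(-\delta^2m/(3\nu^2))$.
\begin{enumerate}[i)]
\item With probability at least $1-\epsilon$, one can make $\Omega$ satisfy \eqref{eq:rip} by changing at most
\[
\sqrt{\frac{mkq}2}+\sqrt{\frac m2\log\frac1\epsilon}
\]
of its $m$ entries.
\item Let $\Omega'$ have the law of $\Omega$ conditioned on \eqref{eq:rip}. The joint law of any $r$ entries of $\Omega'$ is within total variation distance $\sqrt{rkq/m}$ of that of $r$ independent draws from $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

Take $p=p^*$ and $m=tk/\delta^2$. The first term in i) equals $(k/\delta)\sqrt{t/2}\,\ee^{-t/6}$. It becomes an arbitrarily small fraction of $k$ for an oversampling ratio $t$ that does not depend on $k$. With a second-moment exponent, the same argument would give the order $k/\delta$, however large $t$ is.

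The error bounds for the two decoders of~\cite[Theorems 3.1 and 3.2]{puy} use the randomness of the sample only through \eqref{eq:rip}. They therefore hold for the repaired sample, and with probability one for the conditioned sample.

\section{Conclusion and perspectives}\label{sec:conclusion}

The probability that independently drawn nodes embed the bandlimited signals is determined, on the logarithmic scale, by the expected number of outliers of the Gram matrix. This replaces the union-type bound of~\cite{puy} by a product bound, valid down to $m=O(\nu^2/\delta^2)$, with an optimal exponent.

Our constants are large, so the gain is asymptotic in $k$. It would be useful to find the smallest admissible shift in Theorem~\ref{th:main}. We also do not give an efficient algorithm for the repair in Theorem~\ref{th:repair}, or for drawing from the conditioned law. The postponement rule of Appendix~\ref{app:rip} is explicit, and combining it with the algorithms of~\cite{ej,kathuria,song} is a natural next step.

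\appendix

\section{Proof of the results in Section~\ref{sec:rip}}\label{app:rip}

Throughout this appendix, $\sigma\leq1/20$. For a symmetric $k\times k$ matrix $Y$ and $t,\delta\geq0$, define
\[
\ex_t(Y):=\sum_{a=1}^k\big(|\lambda_a(Y)|-t\big)_+,\qquad
\Ex(\delta):=\frac1\sigma\,\E\ex_\delta(S-I)=\frac1\sigma\int_\delta^\infty N(t)\,dt,
\]
where the $\lambda_a(Y)$ are the ordered eigenvalues of $Y$. As the trace of a convex function, $\ex_t$ is convex. We also note that \eqref{eq:iso} gives
\begin{equation}\label{eq:second}
\E\norm{S-I}_F^2\leq m\sum_ip_i\norm{v_i}^4\leq k\sigma^2.
\end{equation}
Theorem~\ref{th:main} will follow from two propositions.

\begin{proposition}\label{prop:lower}
For $\delta\in[0,1]$, we have $-\log\Pi(\delta+20\sigma)\leq\frac23\,\Ex(\delta)$.
\end{proposition}

\begin{proposition}\label{prop:upper}
For $\delta\geq0$, we have $\Ex(\delta+2\sigma)\leq-0.51\log\Pi(\delta)$.
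\end{proposition}

\subsection{Preliminary lemmas}

We use the following result of Kyng, Luh and Song.

\begin{lemma}[{\cite[Propositions 3.3 and 5.4]{kls}}]\label{lem:kls}
Let $\xi_1,\dots,\xi_r$ be independent real random variables with finite support, let $u_1,\dots,u_r\in\R^k$, and let $Z:=\sum_\ell(\xi_\ell-\E\xi_\ell)u_\ell u_\ell^\T$.
\begin{enumerate}[i)]
\item For every symmetric matrix $Q$, the polynomial $\E\det(x^2I-(Q+Z)^2)$ has only real roots.
\item If $\E Z^2\preceq\sigma^2I$, the largest root of $\E\det(x^2I-Z^2)$ is at most $4\sigma$.
\end{enumerate}
\end{lemma}

In~\cite{kls}, this lemma serves to produce one good outcome. It also yields a probability. The truncated determinant used below is the kind of weight that appears in~\cite{as1,as2}.

\begin{lemma}\label{lem:smallball}
In the setting of Lemma~\ref{lem:kls}, if $\E Z^2\preceq\sigma^2I$, then
\[
\Prob(\norm Z<5\sigma)\geq\exp\left(-\frac{\tr\E Z^2}{9\sigma^2}\right).
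\]
\end{lemma}
\begin{proof}
Let $q_\ell(x):=\E[\det(x^2I-Z^2)\mid\xi_1,\dots,\xi_\ell]$. This polynomial is monic of degree $2k$, and has real roots by i). Let $\rho_\ell$ be its largest root, and let $x_0:=5\sigma$. We claim that $q_\ell(x_0)\mathbf 1\{\rho_\ell<x_0\}$, which is nonnegative, is a submartingale.

It is enough to consider values of $\xi_1,\dots,\xi_{\ell-1}$ for which $\rho_{\ell-1}<x_0$. A convex combination of the possible values of $q_\ell$ amounts to a change in the law of $\xi_\ell$. The resulting change of mean can be moved into $Q$, so every such combination has real roots. The possible values of $q_\ell$ therefore have a common interlacing \cite[Lemma 2.11]{kls}. In particular, one number $c$ lies between the two largest roots of each of them. They are all nonpositive at $c$, hence so is their mean $q_{\ell-1}$, and $c\leq\rho_{\ell-1}<x_0$. Consequently, if $\rho_\ell\geq x_0$, then $x_0$ lies between the two largest roots of $q_\ell$, and $q_\ell(x_0)\leq0$. Discarding these outcomes can only increase the mean of $q_\ell(x_0)$. This proves the claim.

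We have $\rho_r=\norm Z$, and $q_r(x_0)\leq x_0^{2k}$ when $\norm Z<x_0$. Since $\rho_0\leq4\sigma$ by ii), the claim gives $\Prob(\norm Z<x_0)\geq x_0^{-2k}q_0(x_0)$. The polynomial $q_0$ is even, so $q_0(x)=\prod_{a=1}^k(x^2-c_a^2)$ with $0\leq c_a\leq4\sigma$. Its coefficient of degree $2k-2$ shows that $\sum_ac_a^2=\tr\E Z^2$. We conclude with
\[
1-\frac{c_a^2}{x_0^2}\geq\exp\left(-\frac{c_a^2}{x_0^2-c_a^2}\right)\geq\exp\left(-\frac{c_a^2}{9\sigma^2}\right).\qedhere
\]
\end{proof}

We now define the barrier. For $x<1$, let
\[
\psi(x):=\frac{x_+}{1-x_+},\qquad\varphi(x):=\int_0^x\psi(t)\,dt,\qquad f(x):=\frac{x_+^2}2.
\]
The functions $\varphi$ and $f$ are nonnegative, convex and continuously differentiable. For $X\prec I$, set
\[
\Phi(X):=(1-\theta)\tr\varphi(X)-\tr f(X),\qquad\theta:=2.1\,\sigma.
\]
This potential ignores the negative eigenvalues of $X$, which is why the bulk of the spectrum will cost nothing. Subtracting $f$ cancels the curvature of $\varphi$ at the edge of its support.

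\begin{lemma}\label{lem:barrier}
Let $X\prec I$ and $w\in\R^k$ satisfy $\norm w^2\leq\sigma/2$ and $w^\T\psi(X)w\leq\sigma/2$. For all $s\in[-1,1]$, we have $X+sww^\T\prec I$, and $F(s):=\Phi(X+sww^\T)$ satisfies
\[
F(s)\leq F(0)+sF'(0)+\frac{\theta s^2}2\,w^\T\psi(X)w.
\]
\end{lemma}
\begin{proof}
Write $X_s:=X+sww^\T$. For $x<1$, we have $\psi(x)\leq(1-x)^{-1}\leq1+\psi(x)$. The second inequality gives $g:=w^\T(I-X)^{-1}w\leq\sigma<1$, so $X_s\prec I$. Define
\[
y(s):=w^\T\psi(X_s)w,\qquad z(s):=w^\T(X_s)_+w.
\]
Then $F'=(1-\theta)y-z$. The function $y$ is nonnegative, and it is nondecreasing because it is the derivative of the convex function $\tr\varphi(X_s)$. By the Sherman--Morrison formula,
\[
y(s)\leq w^\T(I-X_s)^{-1}w=\frac g{1-sg}\leq\frac\sigma{1-\sigma}\leq1.1\,\sigma.
\]

The function $\beta(x):=\psi(x)-x_+=x_+^2/(1-x_+)$ is continuously differentiable. Its divided differences satisfy
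\[
\beta[x,x']\leq\psi(x)\psi(x')+\psi(x)+\psi(x').
\]
Indeed, equality holds if $x,x'\geq0$ or if $x,x'\leq0$. If $x'<0<x$, then $\beta[x,x']\leq\beta(x)/x=\psi(x)$. Let $w_a$ be the coordinates of $w$ in an orthonormal eigenbasis of $X_s$. The Daleckii--Krein formula \cite[Theorem V.3.3]{bhatia} gives
\[
(y-z)'(s)=\sum_{a,b}\beta[\lambda_a(X_s),\lambda_b(X_s)]\,w_a^2w_b^2\leq y(s)^2+2\norm w^2y(s)\leq\theta\,y(s).
\]
We write $F'=(y-z)-\theta y$ and use the monotonicity of $y$. For $s\in[0,1]$,
\[
F'(s)-F'(0)\leq\theta s\,y(s)-\theta\big(y(s)-y(0)\big)\leq\theta s\,y(0).
\]
For $s\in[-1,0]$,
\[
F'(0)-F'(s)\leq\theta|s|\,y(0)-\theta\big(y(0)-y(s)\big)\leq\theta|s|\,y(0).
\]
Integrating these inequalities proves the lemma.
\end{proof}

The last lemma compares different sample sizes. Extend $\Omega$ to an infinite sequence of independent draws, and let $S_j:=A_{\omega_1}+\dots+A_{\omega_j}$, so that $S=S_m$.

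\begin{lemma}\label{lem:size}
Let $j\geq0$, $u:=j/m$ and $\bar u:=\max(1,u)$. Then $\E\ex_{\bar u\delta}(S_j-uI)\leq\bar u\,\sigma\,\Ex(\delta)$.
\end{lemma}
\begin{proof}
If $j\leq m$, then $S_j-uI=\E[S-I\mid\omega_1,\dots,\omega_j]$, and Jensen's inequality applies. If $j>m$, then $S_j/u-I$ is the average, over the subsets of $\{1,\dots,j\}$ of size $m$, of matrices distributed as $S-I$. We conclude by convexity and the identity $\ex_{u\delta}(uY)=u\ex_\delta(Y)$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $\Pi:=\Pi(\delta+20\sigma)$ and $\Ex:=\Ex(\delta)$. Markov's inequality gives $1-\Pi\leq\Ex/20$ and, with \eqref{eq:second}, $1-\Pi\leq k/400$. If $\Pi\geq1/2$, then $-\log\Pi\leq2(1-\Pi)\leq\Ex/10$, and we are done. We may therefore assume that
\begin{equation}\label{eq:large}
\Ex\geq10\quad\text{and}\quad k\geq200.
\end{equation}

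\emph{Step 1: thinning.} Let $\eta>0$ be small. Below, $o(1)$ refers to the limit $\eta\to0$ with all the other parameters fixed. Draw independent candidates $i_1,i_2,\dots$ from $p$ and, independently of them, independent coins $\xi_1,\xi_2,\dots\in\{0,1\}$ of mean $\eta$. Let $\omega_1,\omega_2,\dots$ be the successive candidates whose coin equals $1$. They are independent draws from $p$, and they are independent of the coins. Set
\[
\Delta:=\frac\eta m,\qquad t_\ell:=\ell\Delta,\qquad\ell_\pm:=\left\lfloor\frac{1\pm\sigma}\Delta\right\rfloor,\qquad J_\ell:=\xi_1+\dots+\xi_\ell.
\]
We only consider steps $\ell\leq\ell_+$, so that $t_\ell\leq1+\sigma\leq1.05$. We have
\begin{equation}\label{eq:decomp}
S_{J_\ell}=t_\ell I+Y_\ell+R_\ell,
\end{equation}
where
\[
Y_\ell:=\sum_{r\leq\ell}(\xi_r-\eta)A_{i_r},\qquad R_\ell:=\eta\sum_{r\leq\ell}\Big(A_{i_r}-\frac Im\Big).
\]
The last term is negligible: $\E\norm{R_\ell}_F^2\leq\eta^2\ell_+\sigma^4=o(1)$, uniformly in $\ell$.

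We next bound the excess of $Y_\ell$. Let $u:=J_\ell/m$ and $\bar u:=\max(1,u)$. Since $\delta\leq1$ and $\bar u-1\leq\sigma+|u-t_\ell|$, Weyl's inequality gives
\[
\ex_{\delta+3\sigma}(Y_\ell)\leq\ex_{\bar u\delta}(S_{J_\ell}-uI)+2k\big(|u-t_\ell|-\sigma\big)_++k\norm{R_\ell}.
\]
The variable $u$ has mean $t_\ell$ and variance at most $1.05/m\leq1.05\,\sigma^2/k$. In particular, $\E\bar u\leq1.11$. We apply Lemma~\ref{lem:size}, conditionally on $J_\ell$, to the first term. For the second, we use
\begin{equation}\label{eq:elem}
(x-\sigma)_+\leq\frac{x^2}{4\sigma}.
\end{equation}
This yields
\begin{equation}\label{eq:Eprime}
\Ex':=\frac1\sigma\max_{\ell\leq\ell_+}\E\ex_{\delta+3\sigma}(Y_\ell)\leq1.11\,\Ex+0.525+o(1).
\end{equation}

\emph{Step 2: postponing the dangerous coins.} We build a set $D\subset\{1,\dots,\ell_+\}$ of postponed steps. It splits $Y_\ell$ as $W_\ell+Z_\ell$, where $Z_\ell$ collects the terms with $r\in D$ and $W_\ell$ the others. Let $\tau:=\delta+4\sigma$ and
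\[
X_\ell^\pm:=\frac{\pm W_\ell-\tau I}{2\sigma}-t_\ell I.
\]
At step $\ell$, we look at the candidate $i_\ell$ but not at its coin. We put $\ell$ in $D$ if and only if
\[
v_{i_\ell}^\T\,\psi(X_{\ell-1}^+)\,v_{i_\ell}>\sigma^2\quad\text{or}\quad v_{i_\ell}^\T\,\psi(X_{\ell-1}^-)\,v_{i_\ell}>\sigma^2.
\]
With $w:=v_{i_\ell}/\sqrt{2\sigma}$, the update reads
\[
X_\ell^\pm+\Delta I=X_{\ell-1}^\pm\pm\mathbf 1\{\ell\notin D\}\,(\xi_\ell-\eta)\,ww^\T.
\]
When $\ell\notin D$, Lemma~\ref{lem:barrier} applies for both signs. By induction, $X_\ell^\pm\prec I$ for all $\ell$. The construction is thus well defined, and we always have
\begin{equation}\label{eq:W}
\norm{W_\ell}\leq\tau+2\sigma(1+t_\ell)\leq\delta+8.1\,\sigma.
\end{equation}

\emph{Step 3: few coins are postponed.} Define
\[
\Psi:=\Delta\sum_{\ell=1}^{\ell_+}\sum_\pm\E\tr\psi(X_\ell^\pm),\qquad\Lambda:=\max_{\ell\leq\ell_+}\sum_\pm\E\tr(X_\ell^\pm)_+.
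\]
Both are finite, because the process has finitely many outcomes. Note that $\psi(X_0^\pm)=0$ and $\Phi(X_0^\pm)=0$. By Markov's inequality and \eqref{eq:iso}, the probability that $\ell\in D$, given the past, is at most $\sum_\pm\tr\psi(X_{\ell-1}^\pm)/(m\sigma^2)$. Moreover, $Z_\ell$ is a martingale. Therefore
\begin{equation}\label{eq:D}
\eta\sigma^2\,\E|D|\leq\Psi\quad\text{and}\quad\E\norm{Z_\ell}_F^2\leq\eta\sigma^4\,\E|D|\leq\sigma^2\Psi.
\end{equation}

We first bound $\Psi$ in terms of $\Lambda$. Fix a sign and omit it. Given the past and $i_\ell$, the variable $\xi_\ell-\eta$ is centred and has variance at most $\eta$. We apply Lemma~\ref{lem:barrier} and then average over $i_\ell$, using $\E\,ww^\T=I/(2\sigma m)$. As $\theta\eta/(4\sigma m)=0.525\,\Delta$, we get
\[
\E\,\Phi(X_\ell+\Delta I)\leq\E\,\Phi(X_{\ell-1})+0.525\,\Delta\,\E\tr\psi(X_{\ell-1}).
\]
By convexity, $\varphi(x)\leq\varphi(x+\Delta)-\Delta\psi(x)$ and $f(x+\Delta)\leq f(x)+\Delta x_++\Delta^2$. Since $1-\theta\geq0.895$, it follows that
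\[
\Phi(X_\ell)\leq\Phi(X_\ell+\Delta I)-0.895\,\Delta\tr\psi(X_\ell)+\Delta\tr(X_\ell)_++k\Delta^2.
\]
We sum the last two displays over $\ell$ and over the two signs, and obtain
\[
\sum_\pm\E\,\Phi(X_{\ell_+}^\pm)\leq-0.37\,\Psi+1.05\,\Lambda+o(1).
\]
For $X\prec I$, we have $\Phi(X)\geq-\tr f(X)\geq-\frac12\tr X_+$. Hence
\begin{equation}\label{eq:PsiLambda}
0.37\,\Psi\leq1.55\,\Lambda+o(1).
\end{equation}

We now bound $\Lambda$ in terms of $\Psi$. By the Hoffman--Wielandt inequality, the numbers $d_a:=|\lambda_a(W_\ell)-\lambda_a(Y_\ell)|$ satisfy $\sum_ad_a^2\leq\norm{Z_\ell}_F^2$. With \eqref{eq:elem}, this gives
\[
2\sigma\sum_\pm\tr(X_\ell^\pm)_+\leq\ex_\tau(W_\ell)\leq\ex_{\tau-\sigma}(Y_\ell)+\sum_a(d_a-\sigma)_+\leq\ex_{\delta+3\sigma}(Y_\ell)+\frac{\norm{Z_\ell}_F^2}{4\sigma}.
\]
Taking expectations and using \eqref{eq:D}, we find $\Lambda\leq\Ex'/2+\Psi/8$. Inserted in \eqref{eq:PsiLambda}, this gives $0.17625\,\Psi\leq0.775\,\Ex'+o(1)$. By \eqref{eq:Eprime},
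\begin{equation}\label{eq:Psi}
\Psi\leq4.4\,\Ex'+o(1)\leq5\,\Ex+2.4+o(1).
\end{equation}

\emph{Step 4: tossing the postponed coins.} Let $\mathcal H$ be generated by the candidates, the set $D$, and the coins $\xi_r$ with $r\leq\ell_+$ and $r\notin D$. The construction never reads a postponed coin. Thus, once the candidates are fixed, an event $\{D=d,\ \xi_r=x_r\text{ for }r\notin d\}$ is either empty or equal to $\{\xi_r=x_r\text{ for }r\notin d\}$. Conditionally on $\mathcal H$, the postponed coins are therefore independent, with mean $\eta$.

The event $G:=\{\norm{R_{\ell_-}}\leq\sigma/2,\ \norm{R_{\ell_+}}\leq\sigma/2\}$ belongs to $\mathcal H$ and has probability $1-o(1)$. The matrices $Z':=Z_{\ell_-}$ and $Z'':=Z_{\ell_+}-Z_{\ell_-}$ are independent given $\mathcal H$. Since $A_i^2\preceq\sigma^2A_i$, we have on $G$, for $\eta$ small,
\begin{align*}
\E[Z'^2\mid\mathcal H]&\preceq\sigma^2\,(t_{\ell_-}I+R_{\ell_-})\preceq\sigma^2I,\\
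\E[Z''^2\mid\mathcal H]&\preceq\sigma^2\big((t_{\ell_+}-t_{\ell_-})I+R_{\ell_+}-R_{\ell_-}\big)\preceq\sigma^2I.
\end{align*}
The sum of the traces of these two conditional variances is at most $\sigma^2\min(\eta\sigma^2|D|,2k)$. Let $G':=G\cap\{\norm{Z'}<5\sigma,\ \norm{Z''}<5\sigma\}$. Lemma~\ref{lem:smallball}, applied to $Z'$ and to $Z''$, gives
\[
\Prob(G')\geq\E\exp\left(-\tfrac19\min(\eta\sigma^2|D|,\,2k)\right)-o(1).
\]
By Jensen's inequality, \eqref{eq:D} and \eqref{eq:Psi},
\[
\Prob(G')\geq\pi_0-o(1),\qquad\text{where }\pi_0:=\exp\left(-\tfrac19\min(5\,\Ex+2.4,\,2k)\right).
\]

\emph{Step 5: back to exactly $m$ nodes.} On $G'$, it follows from \eqref{eq:decomp} and \eqref{eq:W} that, for $\ell\in\{\ell_-,\ell_+\}$ and $\eta$ small,
\[
\norm{S_{J_\ell}-I}\leq(\sigma+\Delta)+(\delta+8.1\,\sigma)+10\,\sigma+\frac\sigma2\leq\delta+20\,\sigma.
\]
If in addition $J_{\ell_-}\leq m\leq J_{\ell_+}$, then $S_{J_{\ell_-}}\preceq S\preceq S_{J_{\ell_+}}$, and so $\norm{S-I}\leq\delta+20\sigma$. The variables $J_{\ell_\pm}$ are binomial with means $(1\pm\sigma)m+o(1)$. By Bernstein's inequality, the additional condition fails with probability at most
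\[
2\exp\left(-\frac{\sigma^2m}{2(1+4\sigma/3)}\right)+o(1)\leq2\ee^{-k/3}+o(1).
\]
Letting $\eta\to0$, we obtain $\Pi\geq\pi_0-2\ee^{-k/3}$. Since $k\geq200$, we have $2\ee^{-k/3}\leq\frac12\ee^{-2k/9}\leq\pi_0/2$. Using \eqref{eq:large} once more,
\[
-\log\Pi\leq\frac{5\,\Ex+2.4}9+\log2\leq\frac59\,\Ex+1\leq\frac23\,\Ex.\qedhere
\]
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We may assume that $H:=-\log\Pi(\delta)$ is finite. Let $\mathbb Q$ be the law of $\Omega$ conditioned on $\norm{S-I}\leq\delta$. Its relative entropy with respect to $p^{\otimes m}$ equals $H$.

We couple $\Omega$ with a sample $\Omega'$ of law $\mathbb Q$, one entry at a time. Given $\omega'_1,\dots,\omega'_{j-1}$, write the conditional law of the next entry under $\mathbb Q$ as $(1+g_j(i))\,p_i$. Let $\alpha_j:=(-g_j(\omega_j))_+$. Using fresh randomness, set $\omega'_j:=\omega_j$ with probability $1-\alpha_j$. Otherwise, draw $\omega'_j$ from the distribution proportional to $(g_j(i))_+\,p_i$. This gives $\omega_j'$ the required conditional law. Let $\bar A_j$ be the mean of $A_i$ under the replacement distribution, with $\bar A_j:=0$ if $g_j\equiv0$. Let $\mathcal F_j$ be generated by the first $j$ entries of $\Omega$ and $\Omega'$. The chain rule for relative entropy shows that
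\[
K:=\sum_{j=1}^m\sum_{i=1}^np_i\,h(g_j(i))\quad\text{satisfies}\quad\E K=H.
\]

Let $B$ be the function of $S$ whose eigenvalue is $\operatorname{sign}(\mu_a-1)$ when $|\mu_a-1|>\delta+2\sigma$, and $0$ otherwise. Let $r:=\tr B^2$ be its rank. The Gram matrix $S'$ of $\Omega'$ satisfies $\tr B(S'-I)\leq\delta r$. Hence
\begin{equation}\label{eq:dual}
\ex_{\delta+2\sigma}(S-I)+2\sigma r\leq\tr B(S-S').
\end{equation}
The conditional mean of $A_{\omega_j}-A_{\omega'_j}$, given $\mathcal F_{j-1}$ and the whole of $\Omega$, is $\Gamma_j:=\alpha_j(A_{\omega_j}-\bar A_j)$. As $B$ depends on $\Omega$ only,
\[
\E\tr B(S-S')=\E\tr B(V+V'),
\]
where
\[
V:=\sum_j\E[\Gamma_j\mid\mathcal F_{j-1}]=-\sum_{j,i}p_i\,g_j(i)\,A_i,\qquad V':=\sum_j\Gamma_j-V.
\]

To bound the first term, let $x_i:=-2\,v_i^\T Bv_i/\sigma$. Then $|x_i|\leq2\sigma\leq1$ and $x_i^2\leq4\,v_i^\T B^2v_i$, so that $\sum_ip_ix_i^2\leq4r/m$. For $|x|\leq1$ and $g\geq-1$, Young's inequality gives $xg\leq h(g)+\ee^x-1-x\leq h(g)+\frac34x^2$. Therefore, for every outcome,
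\[
\tr BV=\frac\sigma2\sum_{j,i}p_i\,g_j(i)\,x_i\leq\frac\sigma2\,(K+3r).
\]

The matrix $V'$ is a sum of martingale differences. Both $A_{\omega_j}$ and $\bar A_j$ are positive semi-definite with trace at most $\sigma^2$, so $\norm{\Gamma_j}_F^2\leq2\sigma^4\alpha_j^2$. Since $g^2\leq2h(g)$ on $[-1,0]$, we have $\sum_j\E\alpha_j^2\leq2H$. Thus $\E\norm{V'}_F^2\leq4\sigma^4H$, and
\[
\E\tr BV'\leq\frac\sigma2\,\E r+\frac1{2\sigma}\,\E\norm{V'}_F^2\leq\frac\sigma2\,\E r+2\sigma^3H.
\]
When we take expectations in \eqref{eq:dual}, the terms in $\E r$ cancel. What remains is $\Ex(\delta+2\sigma)\leq(\frac12+2\sigma^2)H\leq0.51\,H$.
\end{proof}

\subsection{End of the proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The hypotheses give $\sigma\leq1/20$ and $\delta_0:=\delta-20\sigma\in[0,1]$. As $N$ is nonincreasing, Proposition~\ref{prop:upper} yields
\[
N(\delta+3\sigma)\leq\Ex(\delta+2\sigma)\leq-\log\Pi(\delta),
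\]
which is the upper bound on $\Pi(\delta)$.

For the lower bound, the two propositions together give
\[
\Ex(\delta_0+22\sigma)\leq-0.51\log\Pi(\delta)\leq0.34\,\Ex(\delta_0).
\]
On the other hand, $\Ex(\delta_0)\leq22\,N(\delta_0)+\Ex(\delta_0+22\sigma)$. Hence $\Ex(\delta_0)\leq22\,N(\delta_0)/0.66$, and $-\log\Pi(\delta)\leq\frac23\,\Ex(\delta_0)\leq23\,N(\delta_0)$.

To prove \eqref{eq:explicit}, it is enough to check that
\begin{equation}\label{eq:goal}
\tfrac23\,\Ex(\delta_0)\leq k\,\ee^{-h(\delta_0)/\sigma^2}.
\end{equation}
By \eqref{eq:second} and the Cauchy--Schwarz inequality, $\Ex(\delta_0)\leq k$. If $\delta_0\leq0.8\,\sigma$, then $\ee^{-h(\delta_0)/\sigma^2}\geq\ee^{-0.32}>2/3$, and \eqref{eq:goal} follows.

If $\delta_0>0.8\,\sigma$, we use the Laplace transform bound behind the matrix Chernoff inequality \cite[Lemmas 3.4 and 5.8]{tropp}. Under \eqref{eq:iso}, it states that
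\[
\E\tr\ee^{sS/\sigma^2}\leq k\exp\left(\frac{\ee^s-1}{\sigma^2}\right)\quad\text{for all }s\in\R.
\]
We apply it at $\pm s$, with $s:=\log(1+\delta_0)\geq\delta_0\log2$. Since $x_+\leq\sigma^2\ee^{sx/\sigma^2}/(\ee s)$ and $\ee^{-s}-1+s\leq\ee^s-1-s$, we get
\[
\Ex(\delta_0)\leq\frac{2k\sigma}{\ee s}\exp\left(\frac{\ee^s-1-s-s\delta_0}{\sigma^2}\right)\leq\frac{2k}{0.8\,\ee\log2}\,\ee^{-h(\delta_0)/\sigma^2}\leq\frac{3k}2\,\ee^{-h(\delta_0)/\sigma^2}.
\]
This is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $\sigma^2=k/m\to0$, so the lower bound on $\Pi(\delta)$ follows from \eqref{eq:explicit}. In the basis of the normalised indicators of the communities, $S$ is diagonal. Each diagonal entry is distributed as $kb/m$, where $b$ is binomial with parameters $m$ and $1/k$. Let $j:=\lfloor(1+\delta+3\sigma)m/k\rfloor+1$, so that $jk/m\to1+\delta$. Stirling's formula gives
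\[
-\log\Prob(b=j)=j\log\frac{jk}m+(m-j)\log\frac{1-j/m}{1-1/k}+O(\log j)=(1+o(1))\,h(\delta)\,\frac mk.
\]
Since $N(\delta+3\sigma)\geq k\,\Prob(b=j)$, the upper bound in Theorem~\ref{th:main} completes the proof.
\end{proof}

\section{Proof of the theorem in Section~\ref{sec:linear}}\label{app:linear}

Both parts combine Corollary~\ref{cor:product} with standard properties of product measures, which can be found in~\cite{blm}.

\begin{proof}[Proof of Theorem~\ref{th:repair}]
Let $d(\Omega)$ be the Hamming distance from $\Omega$ to the set of samples that satisfy \eqref{eq:rip}. Changing one entry of $\Omega$ changes $d$ by at most $1$. By the bounded differences inequality, each of the events $\{d\geq\E d+x\}$ and $\{d\leq\E d-x\}$ has probability at most $\ee^{-2x^2/m}$. The second event, with $x=\E d$, gives
\[
\ee^{-kq}\leq\Prob(d=0)\leq\ee^{-2(\E d)^2/m},
\]
so $\E d\leq\sqrt{mkq/2}$. The first event, with $x=\sqrt{(m/2)\log(1/\epsilon)}$, then proves i).

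The law of $\Omega'$ is exchangeable, and its relative entropy with respect to $p^{\otimes m}$ is $-\log\Pi(\delta)\leq kq$. Relative entropy with respect to a product measure is superadditive over disjoint blocks of entries. There are $\lfloor m/r\rfloor\geq m/(2r)$ disjoint blocks of size $r$, and they all have the same law. The relative entropy of one block is thus at most $2rkq/m$, and Pinsker's inequality proves ii).
\end{proof}

\end{document}
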